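# The low-rank phenomenon in every layer: a sharp bound for nonlinear networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient flow drives the weight matrices of a deep linear classifier to rank one, and the same is known for linear layers at the end of a nonlinear network. We prove a low-rank theorem for the nonlinear layers themselves. Let $\kappa$ be the mean squared Frobenius norm of the $L$ weight matrices. For any $1$-Lipschitz activations, biases, widths and input dimension, the network is within $Cm(\kappa/m)^{L/2}$ of a map of rank less than $m$, uniformly on the unit ball. Up to the factor $Cm$, this is the optimal bound for linear networks. Moreover, $r>2\kappa$ random linear measurements of the last layer determine it up to exponentially small error. Both thresholds are exact. Consequently, gradient flow on a ReLU network with squared loss and weight decay $\lambda$, from any initialization and on any normalized data, becomes exponentially close in the depth to a map of rank at most $1/(4\lambda)$. This number cannot be lowered. The proof rests on an inequality for a Gaussian collision energy that passes through nonlinearities without loss.

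## 1 Introduction

The trajectory of gradient flow (GF) on deep linear networks is well understood. For separable data and exponentially tailed losses, every normalized weight matrix approaches rank one (Ji & Telgarsky, 2019). Experiments indicate that depth also favors low rank in nonlinear networks (Huh et al., 2021).

Le & Jegelka (2022) extended the linear theorem to the final *linear* layers of a general feedforward network. They also showed that the matrix-wise invariance behind the proof fails for ReLU layers. Later results on nonlinear layers mostly concern two-layer networks on structured data, nearly optimal parameters, or the Jacobian at a single input. It has remained unclear in what sense the layers of a deep nonlinear network, trained on arbitrary data, must have low rank.

In this work we answer this question with a nonlinear version of singular values. By the Eckart–Young theorem, the $m$-th singular value of a matrix is its distance to matrices of rank less than $m$. We define $s_m(h)$ for a nonlinear map $h$ in the same way, as its uniform distance to piecewise linear maps of rank less than $m$. For a linear network, Horn's inequality gives

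$$
s_m(W_L\cdots W_1)\le\prod_{j=1}^L\big(s_1(W_j)\cdots s_m(W_j)\big)^{1/m}\le\Big(\frac\kappa m\Big)^{L/2},
\qquad \kappa=\frac1L\sum_{j=1}^L\|W_j\|_F^2. \tag{1}
$$

We prove that inserting arbitrary $1$-Lipschitz maps between the matrices costs only a factor $Cm$, independently of depth and width.

The difficulty is that the claim is global. Inequality (1) applies on each linear region of a ReLU network, but the number of regions is unbounded, and low-rank approximations on different regions need not fit together. We avoid derivatives altogether.

Our contributions are the following.

- We extend (1) to nonlinear networks, and show that a random linear bottleneck of width $r>2\kappa$ loses exponentially little (Theorem 1). Both thresholds are optimal (Proposition 1). The result covers convolutional and residual architectures (Corollary 1).
- For GF with weight decay, we obtain a low-rank bound for every layer at every time, with an optimal threshold (Theorem 2). It assumes nothing about convergence, signs, activation patterns or initialization. Without weight decay, we bound the rank of each layer in terms of the margin and the position of the layer (Corollary 2).
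- We show that minimum-norm interpolants recover the rank $k$ of the target in almost all weight matrices, at depths up to nearly $(2/k)\log n$ for $n$ samples (Theorem 3).

### 1.1 Related works

The closest works are by Jacot (2023a;b). The first bounds the singular values of the Jacobian as in (1). It also introduces the *bottleneck rank*, the smallest dimension through which a map factors, and suggests that $\kappa$ should approximately bound it. An approximate bottleneck is proved there when $\kappa\le1+O(1/L)$. The second treats $\kappa\le k+O(1/L)$, assuming a nondegenerate rank-$k$ Jacobian and, for the representations, a bound on the tangent kernel. Theorem 1 holds for every $\kappa$ without such assumptions. Ongie & Parhi (2026) extend the Jacobian bound to limits of networks.

Timor et al. (2023) bound the average stable rank of minimum-norm ReLU networks, and show that unregularized GF need not minimize rank. Golowich et al. (2018) replace one layer by a rank-one matrix when the products of Frobenius and operator norms are comparable, with an error polynomial in $1/L$. Low-rank dynamics are known for two-layer networks under further assumptions (Frei et al., 2023; Xu et al., 2026). Bantzis et al. (2025) prove a low-rank bias for the optimal direction of escape from the origin.

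Several ideas come from outside learning theory. Douady & Oesterlé (1980) bound the dimension of attractors of *smooth* maps by products of singular values. Linear embeddings of low-dimensional sets go back to Mañé (1981) and Hunt & Kaloshin (1999). Our energy is a Gaussian version of the one defining maximum diversity, whose relation to dimension and Fourier analysis is developed by Meckes (2015). The use of a Gaussian functional that is monotone under contractions was suggested by Mourtada (2023) and Aishwarya & Li (2024).

## 2 Preliminaries and notation

We write $|\cdot|$ for the Euclidean norm and $B$ for the closed unit ball of the input space. The singular values of a matrix are $s_1\ge s_2\ge\cdots$, padded with zeros. The letter $C$ denotes absolute constants. A *PL map* is a continuous piecewise affine map with finitely many pieces. These are exactly the maps computed by ReLU networks (Arora et al., 2018).

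**Neural networks.** A fully-connected network with parameter vector $w$ has preactivations

$$z_1(x)=W_1x+b_1,\qquad z_{l+1}(x)=W_{l+1}\sigma(z_l(x))+b_{l+1},$$

and output $\nu=z_L$. The activation $\sigma$ is $1$-Lipschitz.

**Definition 1 (Chain).** A *chain of length $L$* is a map $h=\varphi_L\circ W_L\circ\cdots\circ\varphi_1\circ W_1$, where the $W_j$ are matrices and the $\varphi_j$ are $1$-Lipschitz maps between Euclidean spaces. We set

$$V_m=\prod_{j=1}^L\prod_{i=1}^m s_i(W_j),\qquad P=\prod_{j=1}^L\|W_j\|_F.$$

Each $z_l$ is a chain of length $l$, with the biases absorbed into the $\varphi_j$. The AM–GM inequality gives $V_m^{1/m}\le Pm^{-L/2}$ and $P\le\kappa^{L/2}$.

**Definition 2 (Rank and singular values of a map).** The *rank* of a PL map is the largest rank of its Jacobian on a piece. For continuous $h$, let

$$s_m(h)=\inf\Big\{\sup_{x\in B}|h(x)-g(x)|\ :\ g\text{ is PL of rank less than }m\Big\}.$$

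This is a form of the classical Alexandrov width. The following facts are checked in Appendix A.

**Claim 1.** For a linear map, Definition 2 gives the usual singular values. A PL map of rank less than $m$ agrees on $B$ with a composition of two PL maps through $\mathbb R^{2m-1}$.

**Content and width.** The *Hausdorff content* $\mathrm{HC}_m(A)$ of a compact metric space is the infimum of $\sum_i\rho_i^m$ over covers of $A$ by balls of radii $\rho_i$. We use a theorem of Liokumovich et al. (2022). The linear dependence on $m$ is due to Nabutovsky (2022), building on Papasoglu (2020).

**Theorem A.** *There is an absolute constant $c_0$ with the following property. Let $A$ be a compact metric space, $m\ge1$ an integer, and $\delta>c_0m\,\mathrm{HC}_m(A)^{1/m}$. Then there is a continuous map from $A$ to a finite simplicial complex of dimension at most $m-1$ whose fibers have diameter less than $\delta$.*

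## 3 Structural lemma: collisions in a nonlinear layer

We measure the size of a representation by how often two independent inputs nearly collide.

**Definition 3 (Collision energy).** For a random vector $X$ with law $\mu$, an independent copy $X'$, and a scale $\varepsilon>0$, let

$$\mathcal E_\varepsilon(X)=\mathcal E_\varepsilon(\mu)=\mathbb E\exp\Big(-\frac{|X-X'|^2}{2\varepsilon^2}\Big).$$

**Lemma 1 (One layer).** *For every matrix $W$, every $1$-Lipschitz $\varphi$ and all $\theta,\varepsilon>0$,*

$$\mathcal E_{\theta\varepsilon}\big(\varphi(WX)\big)\ \ge\ \frac{\mathcal E_\varepsilon(X)}{\prod_i\max\{1,s_i(W)/\theta\}}.$$

Singular values below the threshold $\theta$ contribute nothing, however many there are. There is also no multiplicative constant. Covering ellipsoids by balls layer by layer would lose a constant at each layer, and with it the exact rank threshold.

**Proof sketch.** The energy has two descriptions. As an average over pairs, it can only increase under a contraction. As a Gaussian integral of a squared characteristic function, it decreases by at most a determinant under a linear expansion. Appendix B gives the proof, together with the following iterated form.

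**Lemma 2 (Many layers).** *Let $h$ be a chain, let $\varepsilon_0,\theta_1,\dots,\theta_L>0$, and put $\varepsilon=\varepsilon_0\prod_j\theta_j$. Every probability measure $\mu$ on $h(B)$ satisfies*

$$\mathcal E_\varepsilon(\mu)\ge\frac{e^{-1/\varepsilon_0^2}}{\prod_j\prod_i\max\{1,s_i(W_j)/\theta_j\}}. \tag{2}$$

*In particular, for $\tau>0$ and $\theta_j=\max\{s_m(W_j),\tau\}$,*

$$\mathcal E_\varepsilon(\mu)\ge\frac{e^{-1/\varepsilon_0^2}(\varepsilon/\varepsilon_0)^m}{V_m^\tau},\qquad V_m^\tau:=\prod_j\prod_{i\le m}\max\{s_i(W_j),\tau\}. \tag{3}$$

## 4 Main Theorem: singular values of nonlinear networks

### 4.1 The low-rank bound

**Theorem 1.** *Let $h:\mathbb R^d\to\mathbb R^p$ be a chain of length $L$.*

1. *(Low-rank approximation.) For every integer $m\ge1$, we have $\mathrm{HC}_m(h(B))\le10^mV_m$ and*
$$s_m(h)\le Cm\,V_m^{1/m}\le Cm\Big(\frac\kappa m\Big)^{L/2}. \tag{4}$$

2. *(Linear bottleneck.) Let $L\ge3$, and let $G\in\mathbb R^{r\times p}$ have independent standard Gaussian entries. With probability at least $1/2$, there is a PL map $D:\mathbb R^r\to\mathbb R^p$ such that*
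$$\sup_{x\in B}|D(Gh(x))-h(x)|\le Cr^2L\,P\Big(\frac2r\Big)^{L/2}\le Cr^2L\Big(\frac{2\kappa}r\Big)^{L/2}. \tag{5}$$

**Significance of Theorem 1.** At fixed $\kappa$, the network is exponentially close to a map of rank at most $\lfloor\kappa\rfloor$. By Claim 1, that map has bottleneck rank at most $2\lfloor\kappa\rfloor+1$. Applied to $h=z_l$, part 2 concerns an individual weight matrix: $W_l$ can be replaced by the matrix $GW_l$ of rank at most $r$, followed by a decoder, with all earlier layers unchanged. Both statements hold on the whole input ball.

**Comparison to Jacobian bounds.** Information about the Jacobian alone cannot give (4). In suitable dimensions, Wenger & Young (2014) construct Lipschitz maps from a ball to $\mathbb R^m$ with Jacobian rank less than $m$ almost everywhere, whose boundary values are a homotopically nontrivial map to the unit sphere. Every continuous map at uniform distance less than $1$ from such a map covers a neighborhood of the origin. Hence $s_m\ge1$, although the $m$-th singular value of the Jacobian vanishes almost everywhere.

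Other architectures can also be written as chains.

**Corollary 1 (Convolutional and residual networks).** *For a composition of the blocks below and arbitrary $1$-Lipschitz maps, $s_m$ is at most $Cm$ times the product of the corresponding factors.*

| Block | Factor |
|---|---|
| Fully-connected layer $W$ | $\lVert W\rVert_F/\sqrt m$ |
| Zero-padded convolution with tensor $T$ and $N$ output positions | $\lVert T\rVert_F\sqrt{N/m}$ |
| $x\mapsto Zx+U\sigma(Yx)$ | $(\lVert Z\rVert_F+\lVert U\rVert_2\lVert Y\rVert_F)/\sqrt m$ |
| $x\mapsto\alpha x+U\sigma(Yx)$, with $\alpha>0$ | $\alpha\exp\big((\lVert U\rVert_F^2+\lVert Y\rVert_F^2)/(2\alpha m)\big)$ |

For identity skips ($\alpha=1$) there can be no decay, since zero weights give the identity map. The bound then limits the number of dimensions that the network can strongly amplify.

### 4.2 Proof sketch of Theorem 1

By (3), even the most spread-out measure on $h(B)$ has collision energy of order at least $\varepsilon^m/V_m$. A covering argument turns this into the content bound, and Theorem A supplies the low-rank approximation. For part 2, inequality (2) bounds the covering numbers of $h(B)$ at every scale. A random matrix separates the points of one net, and chaining controls the finer scales. Full proofs are in Appendix C.

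### 4.3 Optimality of the thresholds

**Proposition 1.**

1. *For any $a_1\ge\dots\ge a_m>0$ and any $L$ divisible by $m$, there is a ReLU network whose weight matrices all have these singular values and for which $s_m(\nu)=V_m^{1/m}$.*
2. *For every $k\ge1$ and all large $L$, there is a ReLU network with $\kappa=k+O_k(1/L)$ such that every matrix $G$ with $2k$ rows and every map $D$ satisfy*
$$\sup_{x\in B}|D(G\nu(x))-\nu(x)|\ge(2k+2)^{-1/2}.$$

Thus the exponential rate in (4) is optimal for every fixed spectrum, and the condition $r>2\kappa$ for decay in (5) cannot be weakened. The proof is in Appendix D.

## 5 Consequences: low-rank phenomenon for trained nonlinear layers

Let $\sigma$ be the ReLU or a leaky ReLU. Let $\mathcal R(w)=\frac1n\sum_i\ell_i(\nu(x_i;w))$, where each $\ell_i$ is $C^1$. A *gradient flow with weight decay $\lambda$* is a locally absolutely continuous solution of

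$$\dot w\in-\partial\mathcal R(w)-\lambda w,$$

where $\partial$ is the Clarke subdifferential. Biases may be present or absent. Define

$$c_*=\frac1n\sum_i\sup_z\ \langle-\nabla\ell_i(z),z\rangle.$$

For nonnegative convex losses, $c_*\le\mathcal R(0)$. For $\ell_i(z)=\frac12|z-y_i|^2$ with $|y_i|\le1$, we have $c_*\le1/4$.

**Theorem 2 (Low rank along gradient flow).** *Let $\lambda>0$ and $\kappa(t)=c_*/\lambda+e^{-2\lambda t}|w(0)|^2$. Along every gradient flow, for all times $t$, layers $l$ and integers $m\ge1$,*

$$s_m\big(z_l(\cdot\,;w(t))\big)\le Cm\Big(\frac{\kappa(t)}m\Big)^{l/2}.$$

*For $l\ge3$, bound (5) also holds for $z_l$, with $l$ and $\kappa(t)$ in place of $L$ and $\kappa$. In particular, for the squared loss with $|y_i|\le1$,*

$$\limsup_{t\to\infty}s_m\big(\nu(\cdot\,;w(t))\big)\le Cm\,(4\lambda m)^{-L/2}. \tag{6}$$

*Conversely, suppose $4\lambda m\le1$. There is a dataset of unit vectors such that, at every depth $L\ge2$, a gradient flow on a bias-free ReLU network with squared loss satisfies $s_m(\nu)\ge1/(2+2\sqrt m)$ for all time.*

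We next turn to the unregularized classification setting of Le & Jegelka (2022). Here the weights diverge, so we compare the approximation error with the distance between classes,

$$\Delta_l=\min_{y_i\ne y_j}|z_l(x_i)-z_l(x_j)|.$$

**Corollary 2 (Rank decreases through the layers).** *Consider a bias-free scalar network, $\lambda=0$, both labels $\pm1$ present, and the exponential or logistic loss $\ell$. Suppose that $n\mathcal R(w(t_0))<\ell(0)$, and put*

$$\gamma=\ell^{-1}\big(n\mathcal R(w(t_0))\big)\,\big(L/|w(t_0)|^2\big)^{L/2}>0.$$

*Then for all $t\ge t_0$ and all $l,m$,*

$$s_m(z_l)\le\frac{C}{\gamma}\,m^{1-l/2}\,\Delta_l.$$

For $l\ge3$, layer $l$ therefore has rank at most $(C/(\eta\gamma))^{2/(l-2)}$, up to a fraction $\eta$ of the class separation. This holds for each layer, whichever direction the flow converges to.

Finally, Lemma 2 determines the spectra of the weight matrices when the norm is close to minimal.

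**Theorem 3 (Rank recovery).** *Let $(x_i,y_i)_{i\le n}$ be i.i.d. with $x_i\in B$. Suppose that $Qy_i$ has density at most $a$ for some matrix $Q$ with $k$ orthonormal rows. Fix $\beta,\delta\in(0,1]$. With probability at least $1-\delta$, every interpolating network whose depth satisfies $n\ge e^{(1+\beta)kL/2}$ obeys*

$$\beta\sum_{l=1}^L\Big[\sum_{i\le k}(s_i(W_l)-1)^2+\sum_{i>k}s_i(W_l)^2\Big]\le |w|^2-kL+2+2\log\frac{1+a(2\pi)^{k/2}}\delta. \tag{7}$$

**Significance.** Suppose the labels come from a PL map that factors through $\mathbb R^k$. At sufficient width and depth, this map has a representation with $|w|^2\le kL+O(1)$ (Jacot, 2023a, Proposition 5). For a minimum-norm interpolant, the right side of (7) is then bounded independently of depth. At any fixed tolerance, all but a bounded number of weight matrices have $k$ singular values near $1$ and the others near $0$.

Jacot (2023a) predicted such a range of depths, and ruled out competitors of bottleneck rank exactly one. Theorem 3 applies to every interpolant, and its sample threshold does not depend on the input dimension. Some bound on the depth is necessary, because for fixed $n$ the minimum of $|w|^2/L$ is at most $1+o(1)$ as $L\to\infty$ (Jacot, 2023a, Proposition 2). The proofs for this section are in Appendix E.

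## 6 Concluding remarks and future directions

We have shown that the singular values of deep nonlinear networks obey the same exponential bound as those of deep linear networks. Scalar norm identities, which survive the ReLU, then suffice for a low-rank theorem along gradient flow.

Outside Theorem 3, our conclusions concern the nonlinear rank of representations and the existence of decoders. They do not say that truncating a trained weight matrix is harmless, and we do not bound the size of the decoder. Corollary 2 depends on the margin that the flow attains. Natural next questions are whether efficient decoders exist and whether the factor $m$ in (4) can be removed.

## A Proof of Claim 1

We use two standard facts throughout. A PL map from a compact polyhedron to a Euclidean space extends to a PL map on the ambient space. A continuous map from a cube to a finite complex is a uniform limit of PL maps into that complex.

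Let $h(x)=Mx$. Truncating the singular value decomposition gives $s_m(h)\le s_m(M)$. Suppose that a PL map $g$ of rank less than $m$ has error less than $s_m(M)$ on $B$. Restrict $g$ to the top $m$ right singular directions, project onto the top $m$ left singular directions, and invert $M$ there. This gives a continuous map $F$ on the unit $m$-ball with $|F(x)-x|\le c<1$.

For $|y|\le1-c$, Brouwer's theorem applied to $x\mapsto x-F(x)+y$ shows that $y$ is in the image of $F$. This is impossible, because that image lies in finitely many affine subspaces of dimension less than $m$.

For the second assertion, $g([-1,1]^d)$ is a polyhedron of dimension at most $m-1$. Triangulate it and send its vertices to points in general position in $\mathbb R^{2m-1}$. This defines a PL embedding $\iota$. Extend $\iota$ and $\iota^{-1}$ to their ambient spaces. Then $g=\iota^{-1}\circ(\iota\circ g)$ on $B$. ∎

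## B Proofs of the structural lemmas

**Proof of Lemma 1.** Let $S$ be the symmetric matrix with the eigenvectors of $W^\top W$ and eigenvalues $\max\{1,s_i(W)/\theta\}$. Then $S\succeq I$ and

$$|\varphi(Wx)-\varphi(Wx')|\le\theta\,|S(x-x')|.$$

Hence $\mathcal E_{\theta\varepsilon}(\varphi(WX))\ge\mathcal E_\varepsilon(SX)$.

Let $\chi(\omega)=\mathbb Ee^{\mathrm i\langle\omega,X\rangle/\varepsilon}$, and let $p_S$ be the density of $\mathcal N(0,S^2)$. The Gaussian Fourier formula and Fubini's theorem give

$$\mathcal E_\varepsilon(SX)=\int|\chi(\omega)|^2\,p_S(\omega)\,d\omega.$$

Since $|S^{-1}\omega|\le|\omega|$, we have $p_S\ge p_I/\det S$ pointwise. Therefore $\mathcal E_\varepsilon(SX)\ge\mathcal E_\varepsilon(X)/\det S$. ∎

**Proof of Lemma 2.** The energy is weakly continuous in $\mu$, so we may assume that $\mu$ has finite support. It is then the law of $h(X)$ for some random $X\in B$. Since $\mathbb E|X-X'|^2\le2$, Jensen's inequality gives $\mathcal E_{\varepsilon_0}(X)\ge e^{-1/\varepsilon_0^2}$. Applying Lemma 1 to each layer proves (2).

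Now take $\theta_j=\max\{s_m(W_j),\tau\}$. The factors in (2) with $i>m$ equal $1$, and those with $i\le m$ equal $\max\{s_i(W_j),\tau\}/\theta_j$. This proves (3). ∎

## C Proofs of Theorem 1 and Corollary 1

Write $A=h(B)$, which is compact.

**The content bound.** Fix $\tau>0$ and apply (3) with $\varepsilon_0^2=2/m$. For the resulting $\varepsilon$, every probability measure $\mu$ on $A$ satisfies

$$\mathcal E_\varepsilon(\mu)\ge\Big(\frac m{2e}\Big)^{m/2}\frac{\varepsilon^m}{V_m^\tau}. \tag{8}$$

By weak compactness, the energy has a minimizer $\mu_*$. Differentiating the energy of $(1-t)\mu_*+t\delta_y$ at $t=0$ gives

$$u(y):=\int e^{-|y-y'|^2/(2\varepsilon^2)}\,d\mu_*(y')\ \ge\ \mathcal E_\varepsilon(\mu_*)\qquad\text{for all }y\in A. \tag{9}$$

Put $a=(4e)^{-m/2}/V_m^\tau$. We claim that each $y\in A$ is the center of an open ball with $\mu_*(B(y,\rho))\ge a\rho^m$. Otherwise, using $\Gamma(m/2+1)\le\sqrt{m!}\le m^{m/2}$,

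$$u(y)=\int_0^\infty\mu_*\big(B(y,\varepsilon\sqrt{2t})\big)e^{-t}\,dt<a(2m)^{m/2}\varepsilon^m=\Big(\frac m{2e}\Big)^{m/2}\frac{\varepsilon^m}{V_m^\tau}.$$

This contradicts (8) and (9).

Take a finite subcover of $A$ by these balls. Selecting greedily by decreasing radius gives a disjoint subfamily whose threefold enlargements cover $A$. Since $\mu_*$ has mass one,

$$\mathrm{HC}_m(A)\le\sum_i(3\rho_i)^m\le\frac{3^m}a=(6\sqrt e)^mV_m^\tau\le10^mV_m^\tau.$$

Letting $\tau\to0$ proves the content bound.

**The approximation.** Let $\delta>10c_0mV_m^{1/m}$. Theorem A gives a map $\pi:A\to K$, with $\dim K\le m-1$ and fibers of diameter less than $\delta$. By compactness, pairs in $A$ at distance at least $\delta$ have uniformly separated images. After subdividing $K$, we may therefore assume that the preimage of each closed vertex star has diameter at most $\delta$.

For each vertex $v$, choose $q(v)$ in the preimage of its star, or arbitrarily in $A$ if that preimage is empty. Extend $q$ affinely over the simplices. If $\pi(y)$ lies in a simplex, each vertex $v$ of that simplex satisfies $|q(v)-y|\le\delta$. Hence $|q(\pi(y))-y|\le\delta$ for all $y\in A$.

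Extend $\pi\circ h$ from $B$ to $[-1,1]^d$ by radial retraction. Approximate it uniformly by a PL map $g_1$ into $K$, and extend $g_1$ to $\mathbb R^d$ by clipping coordinates. Then $q\circ g_1$ is PL of rank at most $m-1$, and its error on $B$ can be made smaller than $2\delta$. This proves (4).

**The linear bottleneck.** If $P=0$, then $h$ is constant, so assume $P>0$. For $q=0,1,2,\dots$, define

$$u_q^2=\frac2{er}\,4^{-q/L},\qquad \eta_q=Pu_q^L=2^{-q}\eta_0,\qquad H_q=1+\frac{rL}4\,4^{q/L}.$$

Apply (2) with $\varepsilon_0=1$ and $\theta_j=u_q\|W_j\|_F$. Since $\log\max\{1,z\}\le z^2/(2e)$, every probability measure on $A$ has $\mathcal E_{\eta_q}\ge e^{-H_q}$.

Let $N_q$ be a maximal $\rho_q$-separated subset of $A$, where $\rho_q=2\eta_q\sqrt{H_q}$. The uniform measure on $N_q$ gives

$$e^{-H_q}\le|N_q|^{-1}+e^{-2H_q}.$$

Since $H_q\ge1$, it follows that $|N_q|\le2e^{H_q}$.

Let $\pi_q(y)$ be a nearest point to $y$ in $N_q$. As $L\ge3$, we have $H_{q+1}\le2^{2/3}H_q$, so $\rho_q$ decreases to zero. The increments $\pi_{q+1}(y)-\pi_q(y)$ have length at most $2\rho_q$ and take at most $4e^{2H_{q+1}}$ values. We bound the expected maximum of finitely many Gaussians for each row of $G$, and sum over rows and scales:

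$$\mathbb E\sup_{y\in A}|G(y-\pi_0(y))|\le Cr\sum_q\rho_q\sqrt{H_{q+1}}\le Cr\eta_0H_0\sum_q2^{-q/3}\le Cr\eta_0H_0.$$

With probability at least $3/4$, the supremum is at most four times this bound.

For $v\ne0$, we have $\mathbb P(|Gv|\le t|v|)\le t^r$. There are at most $2e^{2H_0}$ pairs in $N_0$. Taking $t=(8e^{2H_0})^{-1/r}$, with probability at least $3/4$ we have

$$|G(y-y')|\ge t\,|y-y'|\qquad\text{for all }y,y'\in N_0.$$

Suppose both events occur. By Kirszbraun's theorem, the map $Gy\mapsto y$ on $GN_0$ extends to a $t^{-1}$-Lipschitz map $D$ on $\mathbb R^r$. Since $t^{-1}\le8e^2e^{L/2}$, every $y\in A$ satisfies

$$|D(Gy)-y|\le t^{-1}|G(y-\pi_0(y))|+\rho_0\le CrH_0e^{L/2}\eta_0\le Cr^2L\,P\,(2/r)^{L/2}.$$

Approximating $D$ by a PL map on the compact set $GA$ proves (5). ∎

**Proof of Corollary 1.** We bound the contribution of each block to $V_m^{1/m}$. The fully-connected case is AM–GM. The matrix of a convolution has squared Frobenius norm at most $N\|T\|_F^2$.

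For any $c>0$, the third block is the composition of $\begin{bmatrix}Z\\cY\end{bmatrix}$, the $1$-Lipschitz map $(u,v)\mapsto(u,c\sigma(v/c))$, and $[\,I\ \ U/c\,]$. Its contribution is at most

$$m^{-1/2}\big(\|Z\|_F^2+c^2\|Y\|_F^2\big)^{1/2}\big(1+\|U\|_2^2/c^2\big)^{1/2}.$$

The infimum over $c$ is the stated factor.

For the fourth block, use the matrices $\begin{bmatrix}\sqrt\alpha I\\Y\end{bmatrix}$ and $[\,\sqrt\alpha I\ \ U\,]$, and the inequality $\alpha+s^2\le\alpha e^{s^2/\alpha}$. ∎

## D Proof of Proposition 1

For part 1, let every weight matrix be $\operatorname{diag}(a_1,\dots,a_m)$ followed by a cyclic shift of coordinates. Choose biases large enough that all neurons are active on $B$. The network is then affine on $B$, with linear part $(a_1\cdots a_m)^{L/m}I$. Apply Claim 1.

For part 2, let $K$ be the $k$-skeleton of the simplex with vertices $e_1,\dots,e_{2k+3}$. Place disjoint $k$-simplices in $B\cap\mathbb R_{\ge0}^k$, one for each $k$-face of $K$, and map them affinely onto these faces. Extend this to a PL map and represent it by a fixed ReLU network. Precede it by identity layers of width $k$ to reach depth $L$. Then $\kappa=k+O_k(1/L)$ and $K\subseteq\nu(B)$.

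The van Kampen–Flores theorem says that every continuous map $K\to\mathbb R^{2k}$ identifies two points of disjoint faces (Matoušek, 2003, Theorem 5.1.1). Apply it to $G$. The two points have disjoint supports, so their distance is at least $\sqrt{2/(k+1)}$. Any decoder errs by at least half this distance on one of them. ∎

## E Proofs for Section 5

**Proof of Theorem 2.** We use the scaling argument behind the norm invariances of Du et al. (2018) and Le & Jegelka (2022). Let $w^{(l)}$ be the projection of $w$ onto the coordinates $W_l,b_l,b_{l+1},\dots,b_L$. Multiplying these coordinates by $c>0$ multiplies $\nu$ by $c$. Hence, wherever $\mathcal R$ is differentiable,

$$\langle\nabla\mathcal R(w),w^{(l)}\rangle=\frac1n\sum_i\big\langle\nabla\ell_i(\nu(x_i)),\nu(x_i)\big\rangle\ge-c_*.$$

Taking limits and convex combinations, the inequality holds for every Clarke subgradient. For almost every $t$, therefore,

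$$\frac{d}{dt}|w^{(l)}|^2\le2c_*-2\lambda|w^{(l)}|^2.$$

Integration gives $\|W_l(t)\|_F^2\le\kappa(t)$ for every $l$. The upper bounds now follow from Theorem 1.

For the converse, take all widths equal to $m$ and the data $(e_i,e_i)_{i\le m}$. When all weights are positive, the risk equals $\frac1{2m}\|W_L\cdots W_1-I\|_F^2$. The point $W_1=\dots=W_L=sI$, with $s>0$, is a limit of such weights. So the gradient of this expression belongs to $\partial\mathcal R$ there. It follows that $W_l(t)=s(t)I$ is a gradient flow if

$$\dot s=\frac{s^{L-1}(1-s^L)}m-\lambda s,\qquad s(0)=1.$$

At $s=1$ we have $\dot s<0$. At $s^L=1/2$ we have $s\dot s=1/(4m)-\lambda s^2>0$. Thus $s(t)^L\in(1/2,1]$ for all $t$.

The set $B\cap\mathbb R_{\ge0}^m$ contains a ball of radius $1/(1+\sqrt m)$, on which $\nu(x)=s^Lx$. The Brouwer argument of Appendix A gives $s_m(\nu)\ge1/(2+2\sqrt m)$. ∎

**Proof of Corollary 2.** Let $\tilde q(t)=\ell^{-1}(n\mathcal R(w(t)))$. This is at most $q(t):=\min_iy_i\nu(x_i;w(t))$. Lyu & Li (2020, Theorem 4.1) prove that, for homogeneous networks with these losses, $\tilde q(t)/|w(t)|^L$ is nondecreasing once $n\mathcal R<\ell(0)$. Hence, for $t\ge t_0$,

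$$q(t)\ge\gamma\big(|w(t)|^2/L\big)^{L/2}\ge\gamma\prod_{j=1}^L\|W_j\|_F.$$

Outputs on opposite classes differ by at least $2q(t)$. The map from $z_l$ to the output has Lipschitz constant at most $\prod_{j>l}\|W_j\|_F$. Therefore $\Delta_l\ge2\gamma\prod_{j\le l}\|W_j\|_F$.

Theorem 1 gives $s_m(z_l)\le Cm^{1-l/2}\prod_{j\le l}\|W_j\|_F$, and the claim follows. ∎

**Proof of Theorem 3.** Let $\mu$ be the empirical law of the $Qy_i$. Put $\varepsilon_n=n^{-1/k}$ and $C_0=(1+a(2\pi)^{k/2})/\delta$.

The diagonal terms contribute $1/n$ to $\mathcal E_{\varepsilon_n}(\mu)$. For a pair of distinct samples, the kernel has expectation at most $a(2\pi)^{k/2}/n$. By Markov's inequality, $\mathcal E_{\varepsilon_n}(\mu)\le C_0\varepsilon_n^k$ with probability at least $1-\delta$. On this event, Lemma 1 with $W=I_k$ and $\theta=\varepsilon_n/\varepsilon$ gives

$$\mathcal E_\varepsilon(\mu)\le C_0\varepsilon^k\qquad\text{for all }\varepsilon\ge\varepsilon_n. \tag{10}$$

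For any interpolating network, $\mu$ is supported on the image of $B$ under the chain $Q\nu$. Apply (3) with $m=k$, $\varepsilon_0=1$ and $\tau=e^{-(1+\beta)/2}$. The resulting scale satisfies $\varepsilon\ge\tau^L\ge\varepsilon_n$. Comparing with (10) gives

$$\sum_l\sum_{i\le k}\log\max\{s_i(W_l),\tau\}\ge-1-\log C_0. \tag{11}$$

For every $s\ge0$,

$$s^2-1-2\log\max\{s,\tau\}\ge\beta(s-1)^2.$$

For $s\ge\tau$, this follows from $\log s\le s-1$. For $s<\tau$, the left side equals $s^2+\beta$.

Sum this inequality over the top $k$ singular values of every layer, and add the squares of the remaining singular values to both sides. Using (11), $\beta\le1$ and $\sum_l\|W_l\|_F^2\le|w|^2$ gives (7). ∎
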